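# Convergence of Safety Q-Learning in One Chain of Inequalities

Claude

*Autonomous unpublished manuscript*

***Abstract*— Safety Q-learning computes a discounted Hamilton-Jacobi safety value from sampled transitions. Its convergence theorem, due to Fisac, Lugovoy, Rubies-Royo, Ghosh and Tomlin, rests on a contraction estimate, Banach's fixed-point theorem, and the theory of asynchronous stochastic approximation. Here we give a short proof that relies on no outside theorem. One chain of inequalities shows that the gap between the upper and lower limits of the iterates is at most γ times itself. The gap therefore vanishes, which proves both that the iterates converge and that the Bellman equation has a solution. The argument holds on each sample path and does not need square-summable learning rates. A few more lines extend it to random transitions and, under optimistic initialization, to annealed discount factors.**

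## I. Introduction

Learned safety values are increasingly used to supervise autonomous systems, so the guarantees behind them should be easy to check. The basic guarantee is Theorem 2 of Fisac et al. [1]: on a finite discretization of the dynamics, Q-learning with the discounted safety backup converges with probability 1 to the state-action safety value function.

The proof in [1] shows that the backup is a contraction and then invokes a theorem of Tsitsiklis [2], as does the later reach-avoid extension [3]. Most of the work is inside that theorem, which requires a boundedness result, a noise-averaging lemma, and an induction over successive epochs of learning. Other proofs of Q-learning convergence construct an auxiliary action-replay process [4, 5] or a limiting differential equation [6], and recent expositions still go through stochastic approximation [7].

Deterministic transitions are known to make the problem easier. The textbook proof for unit learning rates [8, Thm. 13.1] follows the epoch argument for asynchronous iterations [9]. Square summability is known to be unnecessary for synchronous deterministic updates [10], and convergence has been established for other non-additive objectives [11]. The standard pattern is to obtain the fixed point first and then estimate the distance to it.

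The present work instead compares the upper limit of the iterates with their lower limit. The idea is borrowed from Hamilton-Jacobi theory, where it is the method of half-relaxed limits of Barles and Perthame [12] and Barles and Souganidis [13]. The property of the backup that drives it is Blackwell's condition [14]. Monotonicity has long been used in asynchronous dynamic programming [15], [2, Thm. 2], and an analogy between Q-learning and monotone schemes is drawn in [16]. Our contribution is to combine these classical ingredients into a complete proof that needs neither a fixed point in advance nor any epochs. We are not aware of an earlier proof of the theorem in this form.

The whole argument consists of inequality (2) and Section III. Section IV contains a comparison and two extensions on which the proof does not depend.

## II. Background

### A. System dynamics

As in [1, Thm. 2], let $\mathbf X$ and $\mathbf U$ be finite nonempty sets of states and actions, with transition function $\mathbf f:\mathbf X\times\mathbf U\to\mathbf X$. We write $z=(x,u)$ for an element of $Z=\mathbf X\times\mathbf U$ and call a function $Q:Z\to\mathbb R$ a *table*. Inequalities and limits of tables are entrywise.

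### B. Hamilton-Jacobi Safety Analysis

Let $l:\mathbf X\to\mathbb R$ be the safety margin and $\gamma\in[0,1)$ the discount factor. The discounted safety backup is

$$F[Q](x,u):=(1-\gamma)\,l(x)+\gamma\min\Big\{l(x),\ \max_{u'\in\mathbf U}Q\big(\mathbf f(x,u),u'\big)\Big\}. \tag{1}$$

The optimal state-action safety value function is defined in [1] by the equation $Q=F[Q]$. We do not assume that this equation has a solution.

If no entry of a table increases by more than $c\ge0$, then neither does the maximum in (1), and neither does the minimum. Hence, for all tables $Q,R$ and constants $c\ge 0$,

$$Q\le R+c\quad\Longrightarrow\quad F[Q]\le F[R]+\gamma c. \tag{2}$$

### C. Reinforcement Learning

Starting from any table $Q_0$, Safety Q-learning performs the updates

$$Q_{k+1}(z)=\big(1-\alpha_k(z)\big)\,Q_k(z)+\alpha_k(z)\,F[Q_k](z). \tag{3}$$

(The target printed in [1] omits the subscript on $Q_k$.) Here $\alpha_k(z)\ge0$ is the learning rate applied to $z$ at step $k$. Following the convention of [2], it is zero when $z$ is not updated. The hypothesis of [1] is that, with probability 1,

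$$\sum_k\alpha_k(z)=\infty,\qquad\sum_k\alpha_k(z)^2<\infty\qquad\text{for all }z\in Z. \tag{4}$$

Random exploration with full support serves only to ensure that each pair receives its updates. The Appendix verifies this for rate schedules fixed in advance.

## III. The Upper and Lower Limits of Safety Q-Learning

Our starting point is that each entry in (3) is a running average of its targets. Such an average cannot, in the limit, leave the range of the numbers being averaged. This is a classical fact about weighted means [17, Ch. III], and we include its proof.

**Lemma 1.** *(Averaging) Let real sequences satisfy $q_{k+1}=(1-a_k)q_k+a_kt_k$, where $a_k\in[0,1]$ and $\sum_k a_k=\infty$. Then*

$$\liminf t_k\le\liminf q_k\le\limsup q_k\le\limsup t_k .$$

*Proof:* If $t_k\le c$ for all $k\ge m$, then $q_{k+1}-c\le(1-a_k)(q_k-c)$ for these $k$. Therefore

$$q_n-c\le(q_m-c)\prod_{k=m}^{n-1}(1-a_k).$$

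The product tends to $0$ because $1-a\le e^{-a}$, so $\limsup q_k\le c$. This gives the last inequality, and changing signs gives the first. □

**Theorem 1.** *(Convergence of Safety Q-learning) Suppose that, for each $z\in Z$, we have $\sum_k\alpha_k(z)=\infty$ and $\alpha_k(z)\le1$ for all large $k$. Then the iterates (3) converge, and their limit is the unique solution of $Q=F[Q]$. In particular, under (4) this happens with probability 1.*

*Proof:* After discarding finitely many steps, all rates lie in $[0,1]$. Choose $C$ with $|l|\le C$ and $|Q_0|\le C$. The updates take only maxima, minima and convex combinations, so $|Q_k|\le C$ for all $k$. We may thus define

$$Q^-:=\liminf_k Q_k,\qquad Q^+:=\limsup_k Q_k,\qquad w:=\max_z\big(Q^+(z)-Q^-(z)\big)\ge0 .$$

Let $\varepsilon>0$. Since $Z$ is finite, for all large $k$ we have $Q^--\varepsilon\le Q_k\le Q^++\varepsilon$, and so, by (2),

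$$F[Q^-]-\varepsilon\le F[Q_k]\le F[Q^+]+\varepsilon .$$

Applying Lemma 1 to each entry and letting $\varepsilon\to0$ gives the first three inequalities in

$$\boxed{\,F[Q^-]\ \le\ Q^-\ \le\ Q^+\ \le\ F[Q^+]\ \le\ F[Q^-]+\gamma w\,} \tag{5}$$

and the fourth is (2) applied to $Q^+\le Q^-+w$.

The two ends of (5) differ by $\gamma w$, so $w\le\gamma w$, and $w=0$. All terms of (5) are then equal: the iterates converge, and their limit is a fixed point of $F$. If two fixed points are at distance $d$ in the supremum norm, then (2) gives $d\le\gamma d$, so they coincide.

Finally, square-summable rates tend to zero, so the hypotheses hold on every sample path satisfying (4). □

This establishes Theorem 2 of [1] for every initial table and every order of updates. The proof also allows the outdated information permitted in [2]. If targets are computed from old entries whose time stamps tend to infinity, those entries stay bounded and eventually lie between $Q^--\varepsilon$ and $Q^++\varepsilon$, which is all we used.

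The contraction theorem [1, Thm. 1] follows from the observation behind (2), which does not require finiteness. For the backup $B$ on the continuous state space, it reads $V\le\tilde V+c\Rightarrow B[V]\le B[\tilde V]+\gamma c$. Taking $c=\|V-\tilde V\|_\infty$ and exchanging $V$ and $\tilde V$ gives $\|B[V]-B[\tilde V]\|_\infty\le\gamma\|V-\tilde V\|_\infty$. This is Blackwell's argument [14].

## IV. Results

We first identify the steps that the proof removes, and then apply it in two settings outside the original theorem.

### A. Validation: comparison to earlier proofs

| Proof | Fixed point needed in advance | Probabilistic convergence theorem | Induction over epochs |
|---|---|---|---|
| Original proof [1], through [2] | yes | yes | yes |
| Action replay [5] (additive rewards) | yes | yes | yes |
| Deterministic proof [8] (additive rewards, unit rates) | yes | no | yes |
| The proof in [2] with its noise terms deleted | yes | no | yes |
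| Section III | no | no | no |

The fourth row is the closest competitor that covers the full theorem. It needs a contraction estimate, a bound on the iterates, and the product estimate of Lemma 1. These correspond to all of our preliminary steps. It then needs two separate convergence arguments: Banach's iteration to construct the fixed point, and a sequence of shrinking error bounds to reach it. Taking the upper limit of the error shortens the second argument but still requires the first. The chain (5) replaces both.

### B. Generality: random transitions and annealing

*1) Random transitions:* The simplification survives in the presence of noise. Let $(\mathcal H_k)$ be the filtration of the learning history, let $Q_0$ be fixed, and let $\alpha_k(z)\in[0,1]$ be $\mathcal H_k$-measurable. When $z$ is updated at step $k$, replace $\mathbf f(z)$ by an $\mathcal H_{k+1}$-measurable successor whose law given $\mathcal H_k$ is $P(\cdot\mid z)$. Let $\bar F[Q](z)$ be the average of the whole right-hand side of (1) over this law.

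Here we use one standard result [18, §12.13]: a square-integrable martingale converges almost surely on the event that the conditional variances of its increments have a finite sum. Absorbing the tail of the noise series into the iterate, as we do below, is a familiar device in stochastic approximation.

**Proposition 1.** *(Random transitions) Under (4), the iterates converge with probability 1 to the unique fixed point of $\bar F$.*

*Proof:* Averaging preserves (2), and $|Q_k|\le C$ as before. Fix $z$ and omit it from the notation. Then

$$Q_{k+1}=(1-\alpha_k)Q_k+\alpha_k\bar F[Q_k]+d_k,$$

where $\mathbb E[d_k\mid\mathcal H_k]=0$ and $|d_k|\le2C\alpha_k$. By (4) and the martingale result, $\sum_k d_k$ converges almost surely, so its tails $r_k:=\sum_{j\ge k}d_j$ tend to zero. The sequence $q_k:=Q_k+r_k$ satisfies

$$q_{k+1}=(1-\alpha_k)q_k+\alpha_k\big(\bar F[Q_k]+r_k\big).$$

Adding $r_k$ changes no upper or lower limit. Lemma 1 therefore yields (5) with $\bar F$ in place of $F$, and the proof ends as before. □

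*2) Annealed discounting:* The experiments in [1] increase $\gamma$ toward 1 during learning, whereas the theorem keeps it fixed. Theiler and Kantaros [19] list the analysis of annealing as future work. Baldan et al. [20] study iteration with varying monotone maps, using an added dampening factor. For deterministic safety problems, half of (5) suffices if the initial table is optimistic.

Write $F_\gamma$ for (1), now allowing $\gamma=1$. The undiscounted safety value is

$$Q^\circ(x_0,u_0):=\sup_{u_1,u_2,\dots}\ \inf_{t\ge0}\,l(x_t),\qquad x_{t+1}=\mathbf f(x_t,u_t).$$

Separating the term $t=0$ shows that $Q^\circ=F_1[Q^\circ]$.

**Proposition 2.** *(Annealing) Run (3) with $F_{\gamma_k}$ at step $k$, where $\gamma_k\in[0,1]$ and $\gamma_k\to1$. Suppose that $\alpha_k(z)\in[0,1]$ and $\sum_k\alpha_k(z)=\infty$ for all $z$. If $Q_0\ge Q^\circ$, as is the case for $Q_0(x,u)=l(x)$, then $Q_k\to Q^\circ$.*

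*Proof:* Again $|Q_k|\le C$, and (1) gives

$$F_1[Q_k]\le F_{\gamma_k}[Q_k]\le F_1[Q_k]+2C(1-\gamma_k). \tag{6}$$

If $Q_k\ge Q^\circ$, the left inequality shows that the target is at least $F_1[Q^\circ]=Q^\circ$. By induction, $Q_k\ge Q^\circ$ for all $k$.

Since (2) also holds for $\gamma=1$, the right inequality and Lemma 1 give $Q^+\le F_1[Q^+]$, just as in (5). Thus, at every pair, $Q^+(x,u)\le l(x)$ and some action $u'$ satisfies $Q^+(\mathbf f(x,u),u')\ge Q^+(x,u)$. Following such actions from $z$ keeps $l(x_t)\ge Q^+(z)$ for all $t$. Hence $Q^+\le Q^\circ\le Q^-$. □

The condition on $Q_0$ cannot simply be dropped. With one state, one action, $l=1$, $Q_0=0$ and unit rates, we get $Q_n=1-\prod_{k<n}\gamma_k$. This fails to reach $Q^\circ=1$ whenever the infinite product is positive.

## V. Conclusion

### A. Summary

The convergence of Safety Q-learning follows from the order inequality (2) and an elementary property of running averages. Together they produce (5), which gives convergence and the existence of the safety value in the same step.

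### B. Implications for safety analysis and reinforcement learning

The proof separates the roles of the hypotheses. Divergent sums of rates make the upper and lower limits a subsolution and a supersolution of the Bellman equation, and discounting forces the two to agree. Beyond keeping the rates eventually below 1, square summability matters only for random transitions. Theorem 1 holds, with the same proof, for any backup that satisfies (2) and keeps the iterates bounded, including the reach-avoid backup of [3].

### C. Limitations and future work

The argument gives no convergence rate. Like the original theorem, it concerns finite tables and does not cover neural function approximation. We also leave open which annealing schedules succeed from an arbitrary initial table.

## Appendix

We show how exploration with full support yields (4) when a schedule $\beta_j\ge0$, with $\sum_j\beta_j=\infty$ and $\sum_j\beta_j^2<\infty$, is prescribed for a pair $z$. We take the exploration hypothesis to mean that there are infinitely many episodes, and that each begins with $z$ with conditional probability at least some $p>0$, given the past. Square summability passes to the applied rates, so only divergence needs checking.

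*Rates indexed by visits.* Suppose the $j$-th visit to $z$ uses $\beta_j$. The probability that $n$ given consecutive episodes all miss $z$ is at most $(1-p)^n$. Almost surely, then, $z$ is visited infinitely often and its whole schedule is applied.

*Rates indexed by time.* Suppose a visit at step $k$ uses $\beta_k$, the schedule is nonincreasing with $\beta_0\le1$, and episodes last at most $H$ steps. Episode $n\ge0$ starts with a rate of at least $b_n:=\beta_{nH}$, and $\sum_n b_n=\infty$. If $I_n$ indicates that this episode begins with $z$, successive conditioning gives

$$\mathbb E\prod_{n\le N}\big(1-b_nI_n/2\big)\le\prod_{n\le N}\big(1-pb_n/2\big)\longrightarrow0 .$$

The random products are nonincreasing, so they tend to zero almost surely. Their factors are at least $1/2$, which forces $\sum_n b_nI_n=\infty$.

For an arbitrary time-indexed schedule, convergence can fail, so (4) must refer to the rates actually applied. Take states $a,b$, one action, $\mathbf f\equiv b$, $l\equiv0$, and episodes of length two. Let $\beta_k=2^{-k-1}$ for even $k$ and $\beta_k=1/k$ for odd $k$. State $a$ is visited only at even steps. From $Q_0(a)=1$ and $Q_0(b)=0$ we obtain $Q_k(a)\ge1/3$ for all $k$, although the fixed point is zero.
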